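# A short proof of consistency for scalogram estimation of a warping

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the theorem of Clerc and Mallat on estimating a smooth one-dimensional warping from one realization of a warped stationary Gaussian process, whose covariance is a smoothly modulated power law at the origin. We prove it, under the original hypotheses, from a factorization of the scalogram and a single variance bound. The logarithmic factor in the rate is removed. The estimator is the one that the original proof analyzes. That proof identifies it with a sum of sampled derivatives, which is the printed definition; an example shows that the two differ and that the latter can diverge.

*Key words and phrases.* Nonstationary processes, warping, wavelets, scalogram, Gaussian quadratic forms.

## 1. Introduction

A time warping turns a stationary process $Y$ into a nonstationary process $X(x)=Y(\theta(x))$, as happens to a sound emitted by a moving source. Affine changes of time preserve stationarity, so when $Y$ is unknown the quantity to estimate is the deformation gradient $(\log\theta')'=\theta''/\theta'$. Clerc and Mallat [4] recover it as the ratio of two partial derivatives of the scalogram of $X$. Their main consistency result, Theorem 4.1 of [4], concerns a Gaussian process observed at resolution $N$. Under regularity conditions recalled below, it bounds the error by $2(\log N)N^{-1/5}$ with probability tending to 1.

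The proof in [4] establishes a transport equation for general deformation groups, specializes it to warping, sharpens its remainder and averages it in space. The two terms of the ratio are then controlled by different methods. The numerator requires a Karhunen–Loève expansion and a tail inequality resting on a theorem of Bakirov [3].

We replace these steps by two facts. At a small scale $s$, the scalogram is $s^h$ times a differentiable function, which equals a multiple of $(\theta')^h$ at $s=0$. This gives the expectations of both terms of the ratio. One inequality then bounds both variances, and Chebyshev's inequality concludes. No transport equation is needed, although the one in [4] follows from the same factorization in a few lines.

The statement in [4] needs one correction. Its numerator is written in two ways, which are taken to agree up to a negligible error. Equation (40) of [4] defines it as a sum of sampled derivatives, whereas the proof works with a difference of two local energies. We prove the theorem in full for the second expression. For the first, the theorem is false, and it becomes true when the sums are replaced by integrals. The results of [4] on frequency modulation and multidimensional warping are not considered here.

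The closest earlier arguments concern quadratic variations; see Istas and Lang [6] and, for time deformations, Perrin [10]. For deformed isotropic fields in the plane, Anderes and Chatterjee [1] compute the mean of squared increments directly. They then prove that kernel averages and their derivatives converge, using covariance decay and the Hanson–Wright inequality. Kim and Zhu [7] give a bias–variance analysis of a related local variogram estimator. We follow this general plan. Our variance bound combines two known ideas: decorrelation by vanishing moments ([5], [12] and Lemma C.7 of [4]) and Gaussian decoupling (see [2]). Both are proved below. Later work on warping, such as [8], [9] and [11], develops different estimators, and we know of no other proof of the theorem.

Section 2 describes the scalogram at small scales, and Section 3 treats estimation. Proofs are in the appendices. The complete proof of consistency consists of Proposition 2.1, Lemma B.1 and the proof of Theorem 3.1.

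## 2. Scale transport

Let $Y$ be a real or complex measurable process with constant mean and with $\mathbb E\{Y(x)Y^*(y)\}=c_Y(x-y)$. Throughout the paper, $X(x)=Y(\theta(x))$, where $\theta$ is $\mathbf C^3$ and $\theta'>0$. We suppose that

$$c_Y(0)-c_Y(x)=|x|^h\eta(x),\qquad h>0,\quad \eta(0)>0, \tag{1}$$

where $\eta$ is $\mathbf C^1$ near 0. The wavelet $\psi$ is a $\mathbf C^1$ function supported in $[-1,1]$, with

$$\int\psi(x)\,dx=0,\qquad \kappa:=-\eta(0)\iint|x-y|^h\psi^*(x)\psi(y)\,dx\,dy\ne0. \tag{2}$$

The constant $\kappa$ is real, by symmetry in $x$ and $y$.

For a function $\phi$, write $\phi_{v,s}(x)=s^{-1}\phi((x-v)/s)$ and $\langle X,\phi\rangle=\int X\phi^*$. The *scalogram* is

$$A_X(v,s)=\mathbb E\{|\langle X,\psi_{v,s}\rangle|^2\}.$$

The symbol $\partial_u$ denotes differentiation in the position variable, and $\partial_{\log s}=s\,\partial_s$. We fix a position $u\in\mathbb R$; constants may depend on $u$, $c_Y$, $\theta$ and the wavelets. The behavior of $A_X$ at small scales is governed by the nonvanishing $\mathbf C^2$ function

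$$f(v)=\kappa\,\theta'(v)^h,\qquad\text{which satisfies}\qquad \frac{f'}{hf}=(\log\theta')'. \tag{3}$$

**PROPOSITION 2.1.** *Under the above assumptions, as $s\to0$ and uniformly for $v$ in a neighborhood of $u$,*

$$s^{-h}A_X(v,s)=f(v)+O(s),\qquad s^{-h}\partial_{\log s}A_X(v,s)=hf(v)+O(s). \tag{4}$$

Appendix A contains the proof. The same computation recovers Theorem 3.1 of [4], which we record although we do not use it.

**THEOREM 2.1 (Scale transport).** *Under the above assumptions, if $\theta''(u)\ne0$, then as $s\to0$,*

$$\partial_uA_X(u,s)-(\log\theta')'(u)\,\partial_{\log s}A_X(u,s)=O(s)\,\partial_uA_X(u,s). \tag{5}$$

## 3. Estimation of the warping

### 3.1. Consistency

At resolution $N$, set

$$s=N^{-1},\qquad \Delta=N^{-1/5},\qquad g(x)=\Delta^{-1}(1-|x|/\Delta)_+ .$$

Let $K=\{k\in\mathbb Z:|ks-u|\le\Delta\}$. Since $\partial_{\log s}\psi_{v,s}=\chi_{v,s}$ with $\chi(x)=-(x\psi(x))'$, the relevant coefficients are

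$$W_k=\langle X,\psi_{ks,s}\rangle,\qquad Z_k=\langle X,\chi_{ks,s}\rangle,\qquad k\in K.$$

The derivatives $\partial_uA_X(u,s)$ and $\partial_{\log s}A_X(u,s)$ are estimated, respectively, by

$$U_N=\frac{s}{\Delta^2}\Bigg(\sum_{0<ks-u\le\Delta}|W_k|^2-\sum_{-\Delta\le ks-u\le0}|W_k|^2\Bigg), \tag{6}$$

$$S_N=2s\sum_{k\in K}g(u-ks)\operatorname{Re}(W_kZ_k^*). \tag{7}$$

Here $S_N$ is (41) of [4]. The statistic $U_N$ is the numerator analyzed in the proof of Lemma C.2 of [4], where it is displayed shortly before (103).

A function $\phi$ has $p$ vanishing moments if $\int x^j\phi(x)\,dx=0$ for $0\le j<p$. A complex process is called Gaussian if its real and imaginary parts are jointly Gaussian.

**THEOREM 3.1 (Consistency).** *In addition to the assumptions of Section 2, suppose that $Y$ is Gaussian and that $\psi$ has $p$ vanishing moments, with $2p-h>1/2$. Suppose also that $\theta$ is $\mathbf C^{2p}$ and that $\eta$ is $\mathbf C^{2p}$ near 0. For each $u\in\mathbb R$, there is a constant $C$ such that, for $N$ large enough and all $t>0$,*

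$$\operatorname{Prob}\left\{S_N\ne0,\ \left|\frac{U_N}{S_N}-(\log\theta')'(u)\right|\le tN^{-1/5}\right\}\ge1-C\big(t^{-2}+N^{-2/5}\big). \tag{8}$$

*In particular, the error is at most $2(\log N)N^{-1/5}$ with probability tending to 1.*

Appendix B contains the proof. The last assertion is the conclusion of Theorem 4.1 of [4], and (8) shows that $\log N$ may be replaced by any sequence tending to infinity. The hypotheses are those of [4], except that $\theta''(u)$ may vanish and $\psi$ need only be $\mathbf C^1$ instead of $\mathbf C^2$.

### 3.2. Sampling of the position derivative

This subsection explains the correction mentioned in the Introduction. It plays no part in the proof of Theorem 3.1. The numerator printed in (40) of [4] is

$$\widetilde U_N=2s\sum_{k\in K}g(u-ks)\operatorname{Re}\big[W_k\langle X,\partial_u\psi_{ks,s}\rangle^*\big]. \tag{9}$$

Thus $\widetilde U_N$ and $S_N$ are Riemann sums, with step $s$, for

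$$U_N^\circ=\int g(u-v)\,\partial_v|\langle X,\psi_{v,s}\rangle|^2\,dv,\qquad S_N^\circ=\int g(u-v)\,\partial_{\log s}|\langle X,\psi_{v,s}\rangle|^2\,dv.$$

**COROLLARY 3.1.** *Under the hypotheses of Theorem 3.1, the bound (8) also holds with $(U_N^\circ,S_N^\circ)$ in place of $(U_N,S_N)$.*

One obtains $U_N$ from $U_N^\circ$ by integrating by parts before sampling. The order matters, because the integrand fluctuates on the scale of the sampling step.

**PROPOSITION 3.1.** *There exist a real process $Y$ and real $\mathbf C^\infty$ functions $\theta$ and $\psi$ satisfying the hypotheses of Theorem 3.1, with $\theta''>0$, such that $|\widetilde U_N/S_N|\to\infty$ in probability for every $u$.*

Both statements are proved in Appendix B.

## APPENDIX A

### Proofs of Section 2

Choose a compact interval $I$ centered at $u$, so short that $\eta$ has its assumed regularity on a neighborhood of $\theta(I)-\theta(I)$. Put

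$$V(a,b)=c_Y(0)-c_Y(\theta(a)-\theta(b)).$$

If $\phi$ and $\tilde\phi$ are continuous, supported in $[-1,1]$ and of zero integral, their coefficients are centered and

$$\mathbb E\{\langle X,\phi_{v,s}\rangle\langle X,\tilde\phi_{w,s}\rangle^*\}=-\iint V(v+sx,w+sy)\,\phi^*(x)\tilde\phi(y)\,dx\,dy. \tag{10}$$

**PROOF OF PROPOSITION 2.1.** We have $\theta(a)-\theta(b)=(a-b)q(a,b)$, where $q(a,b)=\int_0^1\theta'(b+t(a-b))\,dt$ is positive and $\mathbf C^2$. By (1),

$$V(a,b)=|a-b|^hF(a,b),\qquad F(a,b)=q(a,b)^h\,\eta(\theta(a)-\theta(b)). \tag{11}$$

The function $F$ is $\mathbf C^1$ on $I^2$, and $F(v,v)=\eta(0)\theta'(v)^h$. Inserting (11) in (10) gives $A_X(v,s)=s^hB(v,s)$, where

$$B(v,s)=-\iint|x-y|^hF(v+sx,v+sy)\,\psi^*(x)\psi(y)\,dx\,dy.$$

This formula defines a $\mathbf C^1$ function near $(u,0)$, with $B(v,0)=f(v)$. Hence $B(v,s)=f(v)+O(s)$, and $s^{-h}\partial_{\log s}A_X=hB+s\,\partial_sB=hf(v)+O(s)$. $\square$

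**PROOF OF THEOREM 2.1.** By (11),

$$(\partial_a+\partial_b)F=\eta(\theta(a)-\theta(b))\,(\partial_a+\partial_b)(q^h)+q^h\,\eta'(\theta(a)-\theta(b))\,(\theta'(a)-\theta'(b)).$$

The first term is $\mathbf C^1$ and the second is $O(|a-b|)$. Therefore

$$s^{-h}\partial_uA_X(u,s)=\partial_uB(u,s)=\partial_uB(u,0)+O(s)=f'(u)+O(s).$$

With (3) and (4), this shows that the left-hand side of (5) is $O(s^{h+1})$. If $\theta''(u)\neq0$, then $f'(u)\ne0$, so $|\partial_uA_X(u,s)|\ge s^h|f'(u)|/2$ for small $s$. This gives (5). $\square$

## APPENDIX B

### Proofs of Section 3

We take $N$ large enough that $[u-\Delta-s,u+\Delta+s]\subset I$ and that (4) applies for $|v-u|\le\Delta$.

**LEMMA B.1.** *Assume the hypotheses of Theorem 3.1. Let $\phi$ and $\tilde\phi$ be continuous functions supported in $[-1,1]$, each with $p$ vanishing moments. Put $P_k=\langle X,\phi_{ks,s}\rangle$ and $R_k=\langle X,\tilde\phi_{ks,s}\rangle$. For real weights $w_k$, the sum $Q=\sum_{k\in K}w_k\operatorname{Re}(P_kR_k^*)$ satisfies*

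$$\operatorname{Var}Q\le Cs^{2h}\sum_{k\in K}w_k^2,$$

*where $C$ depends neither on $N$ nor on the weights.*

**PROOF.** We first show that

$$|\mathbb E\{P_kP_l^*\}|\le Cs^h(1+|k-l|)^{h-2p},\qquad k,l\in K. \tag{12}$$

Let $d=|k-l|$. For $d\le2$, this follows from (10) and (11), so suppose $d\ge3$. The derivatives of $|z|^h\eta(z)$ of order at most $2p$ are $O(|z|^{h-2p})$ for nonzero $z\in\theta(I)-\theta(I)$. For $|x|,|y|\le1$, we have $|\theta(ks+sx)-\theta(ls+sy)|\ge(sd/3)\min_I\theta'$. By the chain rule, all partial derivatives of order $2p$ of

$$(x,y)\longmapsto V(ks+sx,ls+sy)$$

are thus $O(s^{2p}(sd)^{h-2p})=O(s^hd^{h-2p})$ on $[-1,1]^2$. This function therefore differs by $O(s^hd^{h-2p})$ from its Taylor polynomial of total degree $2p-1$ at the origin. Each monomial $x^iy^j$ of that polynomial has $i<p$ or $j<p$, and contributes nothing to (10). This proves (12), which holds equally for $R$.

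Now let $(P',R')$ be an independent copy of the centered Gaussian vector $(P,R)$, and let $Q'$ be the corresponding sum. The two vectors

$$(P^\pm,R^\pm)=2^{-1/2}(P\pm P',R\pm R')$$

are again independent copies of $(P,R)$. Expanding the products shows that

$$Q-Q'=\operatorname{Re}\sum_kw_kP_k^+(R_k^-)^*+\operatorname{Re}\sum_kw_kP_k^-(R_k^+)^*.$$

The two sums have the same law, so

$$2\operatorname{Var}Q=\mathbb E\{(Q-Q')^2\}\le4\,\mathbb E\bigg\{\Big|\sum_kw_kP_k^+(R_k^-)^*\Big|^2\bigg\}=4\sum_{k,l}w_kw_l\,\mathbb E\{P_kP_l^*\}\,\mathbb E\{R_k^*R_l\}.$$

Apply (12) and $2|w_kw_l|\le w_k^2+w_l^2$. The lemma follows because $\sum_{d\ge0}(1+d)^{2h-4p}$ converges when $2p-h>1/2$. $\square$

**PROOF OF THEOREM 3.1.** We show that

$$\mathbb E\{|s^{-h}U_N-f'(u)|^2\}+\mathbb E\{|s^{-h}S_N-hf(u)|^2\}=O(\Delta^2). \tag{13}$$

Note that $s=\Delta^5$ and that $K$ has at most $3\Delta/s$ elements.

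*Expectations.* By (4), $s^{-h}\mathbb E\{|W_k|^2\}=f(ks)+O(s)$. On either half of $[u-\Delta,u+\Delta]$, the Riemann sum $s\sum f(ks)$ differs from the integral of $f$ by $O(s)$. Since $f$ is $\mathbf C^2$, we have $f(u+z)-f(u-z)=2zf'(u)+O(z^2)$. Hence

$$s^{-h}\mathbb E\{U_N\}=\frac1{\Delta^2}\int_0^\Delta\big(f(u+z)-f(u-z)\big)\,dz+O(s/\Delta^2)=f'(u)+O(\Delta).$$

Since $\psi$ is $\mathbf C^1$ with compact support, $\langle X,\psi_{v,s}\rangle$ is differentiable in mean square with respect to the scale. Thus $2\operatorname{Re}\mathbb E\{W_kZ_k^*\}=(\partial_{\log s}A_X)(ks,s)$, which by (4) equals $s^h(hf(u)+O(\Delta))$ for $k\in K$. The kernel $g$ is nonnegative, with integral 1 and total variation $2/\Delta$, so $s\sum_kg(u-ks)=1+O(s/\Delta)$. Therefore

$$s^{-h}\mathbb E\{S_N\}=hf(u)+O(\Delta).$$

*Variances.* The function $\chi$ has $p$ vanishing moments, because $\int x^j\chi=j\int x^j\psi$. Lemma B.1 applies to $U_N$ with $(\phi,\tilde\phi)=(\psi,\psi)$, and to $S_N$ with $(\phi,\tilde\phi)=(\psi,\chi)$. In both cases $|w_k|\le2s/\Delta^2$, so $\sum w_k^2\le12s/\Delta^3=12\Delta^2$. This proves (13).

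*The ratio.* Put $\gamma=(\log\theta')'(u)$ and $m=hf(u)\ne0$. By (3), $f'(u)=\gamma m$, so (13) gives

$$\mathbb E\{|s^{-h}(U_N-\gamma S_N)|^2\}=O(\Delta^2).$$

The event in (8) occurs whenever

$$|s^{-h}S_N-m|\le|m|/2\qquad\text{and}\qquad|s^{-h}(U_N-\gamma S_N)|\le t\Delta|m|/2 .$$

By Chebyshev's inequality, these conditions fail with probabilities $O(\Delta^2)$ and $O(t^{-2})$, respectively. This proves (8), and $t=2\log N$ gives the last assertion. $\square$

**PROOF OF COROLLARY 3.1.** Almost every realization of $X$ is locally integrable, so $\langle X,\psi_{v,s}\rangle$ is $\mathbf C^1$ in $(v,s)$. Integrating by parts,

$$U_N^\circ=\frac1{\Delta^2}\bigg(\int_u^{u+\Delta}|\langle X,\psi_{v,s}\rangle|^2\,dv-\int_{u-\Delta}^u|\langle X,\psi_{v,s}\rangle|^2\,dv\bigg).$$

Hence $(U_N^\circ,S_N^\circ)$ is the average, over $\tau\in[0,1]$, of the statistics (6) and (7) computed on the shifted grid $(k+\tau)s$. The proof of (13) uses the spacing of the grid but not its origin, so (13) holds uniformly in $\tau$. By Jensen's inequality it holds for the average, and (8) follows as before. $\square$

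**PROOF OF PROPOSITION 3.1.** Let $Y(x)=\mathcal B(x+1)-\mathcal B(x)$, where $\mathcal B$ is a two-sided Brownian motion. Then $c_Y(x)=(1-|x|)_+$, so $h=1$ and $\eta=1$ near 0. Take $\theta(x)=x+e^x$ and $\psi=\beta'$, where $\beta\not\equiv0$ is real, $\mathbf C^\infty$ and supported in $[-1/2,1/2]$. Integration by parts gives $\kappa=2\int\beta^2>0$, so all the hypotheses hold with $p=1$. The function $\psi'$ also satisfies (2), with constant $2\int(\beta')^2>0$.

Put $T_k=\langle X,(\psi')_{ks,s}\rangle$ and $\xi_k=W_kT_k/s$. Since $\partial_u\psi_{v,s}=-s^{-1}(\psi')_{v,s}$, definition (9) becomes

$$s^{-1}\widetilde U_N=-2\sum_{k\in K}g(u-ks)\,\xi_k .$$

For $N$ large, $k>l$ in $K$ and $|x|,|y|\le1/2$,

$$V(ks+sx,ls+sy)=\theta(ks+sx)-\theta(ls+sy).$$

Each term depends on only one of $x$ and $y$, so the corresponding integrals (10) vanish. The real Gaussian pairs $(W_k,T_k)$, $k\in K$, are therefore independent.

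By Proposition 2.1 applied to $\psi$ and $\psi'$, both $\mathbb E\{W_k^2\}/s$ and $\mathbb E\{T_k^2\}/s$ stay between two positive constants. Thus the $\xi_k$ have uniformly bounded third absolute moments. Their variances are bounded away from 0, because

$$\operatorname{Var}(W_kT_k)=\mathbb E\{W_k^2\}\,\mathbb E\{T_k^2\}+\big(\mathbb E\{W_kT_k\}\big)^2 .$$

It follows that

$$\sigma_N^2:=\operatorname{Var}(s^{-1}\widetilde U_N)\asymp\sum_kg(u-ks)^2\asymp N^{6/5},\qquad \sum_kg(u-ks)^3=O(N^{7/5})=o(\sigma_N^3).$$

By Lyapunov's central limit theorem, the distribution function of $s^{-1}(\widetilde U_N-\mathbb E\{\widetilde U_N\})/\sigma_N$ converges uniformly to the standard normal one. For fixed $M$, the event $|s^{-1}\widetilde U_N|\le M$ confines this variable to a deterministic interval of length $2M/\sigma_N\to0$. Its probability therefore tends to 0. On the other hand, (13) shows that $s^{-1}S_N\to f(u)\ne0$ in probability. Hence $|\widetilde U_N/S_N|\to\infty$ in probability. $\square$
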